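# Sparse Solutions and the Complexity of Approximating Mixed Integer Polynomial Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an approximation scheme for nonconvex mixed integer programs in which neither the number of integer variables nor the number of negative eigenvalues is fixed. The relevant parameter is the *mixed rank* $\omega$ of the constraint columns of the integer and nonconvex variables. It is at most the number of these variables, and it is $O(m\log(2m\Delta))$ if they appear in $m$ constraints with integer coefficients bounded by $\Delta$. We prove that every polynomial objective of fixed degree has an $\epsilon$-approximate solution in which only $O(\omega/\epsilon)$ of these variables are nonzero. This extends the support bounds of integer linear programming to nonconvex objectives. It yields an algorithm with exponent $O(\omega/\epsilon)$, which contains Del Pia's theorem on mixed integer quadratic programming as a special case. Under Gap-ETH the exponent is optimal, and bounded mixed rank characterizes the families of columns for which cardinality-constrained quadratic programs have a polynomial-time approximation scheme. We also obtain such a scheme for polynomial objectives over a fixed number of knapsack inequalities with arbitrary nonnegative coefficients.

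## 1 Introduction

We study mixed integer polynomial programs written as
$$
\begin{aligned}
\min\quad & f(x,y)\\
\text{s.t.}\quad & Ax+By\le w\\
& x\in\mathcal X:=\mathbb Z_+^p\times\mathbb R_+^{n-p},\quad y\in\mathbb R^q .
\end{aligned}\tag{MIPP}
$$
The data are rational, $n\ge1$, and $f$ is a polynomial of degree at most $d$. The vector $x$ contains all integer variables, and $f$ may depend on it arbitrarily. For the algorithmic results, $f$ will be convex in $y$, or quadratic with few concave directions in $y$.

We assume that the polyhedron $\mathcal P$ obtained by dropping integrality is bounded. The degree bound $d\ge2$ is fixed, and constants in $O(\cdot)$ may depend on $d$ and on nothing else. We write $\sigma$ for the encoding length of the instance.

Let $f_{\inf}$ and $f_{\sup}$ be the smallest and largest objective values of feasible points. As in [8, 9, 11, 24], a feasible point is an *$\epsilon$-approximate solution* if its value is at most
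$$
f_{\inf}+\epsilon\,(f_{\sup}-f_{\inf}).
$$
In running times we take $1/\epsilon$ to be a positive integer. A *polynomial-time approximation scheme* (PTAS) finds such a point in polynomial time for each fixed $\epsilon$. When one maximizes a function that is nonnegative on the feasible region, this guarantee implies the usual approximation ratio $1-\epsilon$.

For quadratic $f$, Del Pia [11] finds an $\epsilon$-approximate solution in time polynomial in $\sigma$ and $1/\epsilon$ when $p$ and the number $k_-$ of negative eigenvalues of the Hessian are fixed. For arbitrary constraints, neither restriction can be removed unless P = NP. Integer linear programming, however, is tractable in two classical regimes: with few variables [17], and with few constraints and small coefficients [20]. The theorem of [11] belongs to the first. We show that a single parameter covers both.

Denote the columns of $A$ by $a^1,\dots,a^n$. A set $T\subseteq\{1,\dots,p\}$ is *dissociated* if the sums $\sum_{j\in U}a^j$, for $U\subseteq T$, are pairwise distinct. We define the *mixed rank* of $A$ as
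$$
\omega:=\max\{|T|: T\text{ is dissociated}\}+\operatorname{rank}(a^{p+1},\dots,a^n).
$$
Clearly $\omega\le n$. Suppose that $A$ has $m$ nonzero rows, and that its first $p$ columns have integer entries of absolute value at most $\Delta$, where $\Delta\ge1$. Counting subset sums shows that a dissociated set satisfies $2^{|T|}\le(|T|\Delta+1)^m$. Hence
$$
\omega=O(m\log(2m\Delta)),\tag{1}
$$
regardless of $n$ and $p$. Constraints that involve only $y$ do not contribute to $\omega$.

**Theorem 1 (Approximation algorithm for Problem MIPP).** *Assume one of the following.*

- *The function $f(x,\cdot)$ is convex for every $x\ge0$. In this case let $k:=0$.*
- *The function $f$ is quadratic. In this case let $k$ be the number of negative eigenvalues of its Hessian with respect to $y$.*

*Then one can find an $\epsilon$-approximate solution to Problem MIPP, or establish infeasibility, on a Turing machine in time*
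$$
(\sigma/\epsilon)^{O(s+k)},\qquad s:=\min\{n,\ \omega/\epsilon\}.
$$
*If $A$ is nonnegative and has $m$ nonzero rows, the same holds with $s:=(m/\epsilon)\log(2m/\epsilon)$.*

The algorithm rests on the following structural result, which needs no convexity assumption.

**Theorem 2 (Sparse approximate solutions).** *Let Problem MIPP be feasible and let $\epsilon\in(0,1]$.*

*(i) There is an $\epsilon$-approximate solution in which $x$ has $O(\omega/\epsilon)$ nonzero entries.*

*(ii) If $A$ is nonnegative and has $m$ nonzero rows, there is one in which $x$ has $O((m/\epsilon)\log(2m/\epsilon))$ nonzero entries.*

Theorem 1 contains the main theorem of [11]. To see this, bound the variables as in the first step of the proof in [11], translate the integer variables so that they are nonnegative, and let them form $x$, adding a dummy variable if $p=0$. Then $s\le\max\{1,p\}$ and $k\le k_-$.

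With $q=0$, Theorem 1 gives the following for an *arbitrary* objective of degree $d$, in any number of variables, subject to a fixed number of linear constraints besides $x\ge0$.

1. There is a PTAS if the integer variables have bounded integer coefficients, or if their number is fixed.
2. There is a scheme running in time $\sigma^{O(\log\sigma)}$ for fixed $\epsilon$ if those coefficients are integers written in unary.
3. There is a PTAS if the constraints are knapsack inequalities, with no restriction on the coefficients or on $p$.

In Section 5 we prove corresponding lower bounds under the gap exponential time hypothesis (Gap-ETH). The exponent $O(\omega/\epsilon)$ is optimal up to a constant factor, already for quadratics, and the exponent for knapsack inequalities is optimal up to its logarithm. The bound $\sigma^{O(\log\sigma)}$ is optimal for a single equation. Moreover, every family of columns of unbounded mixed rank yields quadratic programs with no PTAS once a cardinality constraint is added.

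Upper bounds on $x$ count as rows of $A$, so our results give no PTAS for general binary programs. This is unavoidable, since those include Max-Cut.

**Related work.** The inertia of the Hessian was used as a parameter by Vavasis [24] for continuous problems and by Del Pia [10, 11] for mixed integer ones. In fixed dimension, De Loera, Hemmecke, Köppe and Weismantel [9] gave fully polynomial schemes for polynomial objectives. Hildebrand [14] recently gave a short proof based on objective-independent candidate sets. Bounded integer quadratic programs in fixed dimension can now be solved exactly [2]. All these results fix $p$.

For continuous variables and arbitrary inertia, a PTAS over the simplex is due to Bomze and de Klerk [4] for quadratics, and to de Klerk, Laurent and Parrilo [8] for fixed degree. See also Nesterov [19]. The simplex is an instance of Theorem 1 with $p=q=0$ and $\omega=1$. Quasi-polynomial schemes for more general continuous domains appear in [3].

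For integer programs in standard form, Eisenbrand and Shmonin [13] showed that there are feasible solutions with support $O(m\log(2m\Delta))$. Aliev, De Loera, Eisenbrand, Oertel and Weismantel [1] proved such a bound for optimal solutions with a linear objective. Theorem 2(i) is the nonlinear counterpart of these results. Approximation schemes for integer knapsack problems are classical for linear objectives [6] and for separable concave maximization [15]. We know of no earlier support bound or approximation scheme of the present kind for nonseparable nonconvex objectives and unrestricted $p$.

**The main obstacle.** Over a simplex, sparse solutions come from Maurey's sampling argument [22]: write an optimal solution as the mean of a random vertex, and average $O(1/\epsilon)$ independent samples. With integer variables this average is infeasible, and rounding it violates the equations. In addition, $f_{\sup}-f_{\inf}$ gives no control over $f$ between feasible points.

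**Example 1.** Let $a_j:=t2^t+2^{j-1}$ for $j=1,\dots,t$. The only solution $\mu\in\mathbb Z^t_+$ of
$$
\sum_j a_j\mu_j=\sum_j a_j=t^22^t+2^t-1
$$
is $\mu=(1,\dots,1)$. Indeed, the left side is too large if $\sum_j\mu_j>t$, and too small if $\sum_j\mu_j<t$. So $\mu$ writes $2^t-1$ as a sum of exactly $t$ powers of two, and only the binary expansion does this.

Now substitute $\mu_j=x_j+x_j'$. This single equation defines a copy of $\{0,1\}^t$. The polynomial $\sum_jx_jx_j'$ vanishes at every feasible point, but it is positive at the midpoint of any two of them.

Grouping equal columns is not enough either. The number of distinct columns can be exponential in $\omega$, and for one equation with unary coefficients it can equal $n$.

**Our approach.** We remove nonzero entries a few at a time, and we bound the cost of each removal at a *different* feasible point. Consider a quadratic $g$ with quadratic part $x^{\mathsf T}Hx$, and a feasible $x$ whose support has size at least $3\omega N$.

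We show that some set $T$ of at least $2\omega$ nonzero coordinates can be *amplified*: there is a feasible $z$ with $z_j\ge Nx_j$ for all $j\in T$. We then apply to $x$ a random mean-zero move $Z$, supported on $T$, that preserves feasibility and leaves at most $\omega$ of these coordinates nonzero. Its expected cost is $\mathbb E\,Z^{\mathsf T}HZ$. At $z$ there is room for the move $NZ$, whose expected cost is $N^2$ times as large and cannot exceed the range of $g$. So the move at $x$ costs at most a $1/N^2$ fraction of the range, and these costs are summable.

In higher degree the cost of a move depends on where it is made. We therefore construct a cube of feasible points, with $x$ as one corner, such that the same set $T$ is amplified at every other corner. A finite difference identity then transfers the bound to $x$.

**Organization of the paper.** Section 2 develops amplification. Section 3 proves Theorem 2, and Section 4 derives Theorem 1. Section 5 contains the lower bounds and the characterization.

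## 2 Amplification

We call $A$ *pointed* if $r\ge0$ and $Ar=0$ imply $r=0$. This holds whenever $\mathcal P$ is nonempty and bounded. In this section and in Section 3.1, $A$ is any pointed matrix. In particular, $\omega\ge1$.

The *fiber* of $u\in\mathcal X$ is the compact set
$$
\mathcal F(u):=\{v\in\mathcal X: Av=Au\}.
$$
We write $\operatorname{supp}u$ for the set of nonzero coordinates of $u$. The vector $u_T$ agrees with $u$ on $T$ and is zero elsewhere.

### 2.1 Amplifying a set of coordinates

The first lemma is the exchange argument of [1, 13], with upper bounds allowed.

**Lemma 1.** *Let $\mathcal G$ be obtained from a fiber by imposing upper bounds on some coordinates, where the bounds on integer coordinates are integers. At every extreme point $v$ of $\operatorname{conv}\mathcal G$, at most $\omega$ coordinates are positive and not at an upper bound.*

*Proof.* Since $\mathcal G$ is compact, $v\in\mathcal G$. Let $J$ be the set of the coordinates in question, and suppose that $|J|>\omega$. Then either $J\cap\{1,\dots,p\}$ is not dissociated, or the columns indexed by the rest of $J$ are linearly dependent.

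In the first case, the kernel of $A$ contains a nonzero vector $z\in\{0,\pm1\}^n$ supported on the integer coordinates in $J$. In the second, it contains an arbitrarily short nonzero vector $z$ supported on the continuous coordinates in $J$. In both cases $v\pm z\in\mathcal G$, a contradiction. ∎

**Lemma 2.** *Let $u\in\mathcal X$ and let $N$ be a positive integer. There are $v\in\mathcal F(u)$ and $T\subseteq\operatorname{supp}u$ such that*
$$
v\ge Nu_T,\qquad |T|\ge\frac{|\operatorname{supp}u|}{N}-\omega .
$$

*Proof.* Let $\mathcal G:=\{v\in\mathcal F(u):v\le Nu\}$. Choose an extreme point $v$ of $\operatorname{conv}\mathcal G$ that maximizes $\sum_{j\in\operatorname{supp}u}v_j/u_j$, and let
$$
T:=\{j\in\operatorname{supp}u: v_j=Nu_j\}.
$$
Since $u\in\mathcal G$, the maximum is at least $|\operatorname{supp}u|$. Each term is at most $N$, and by Lemma 1 at most $|T|+\omega$ terms are nonzero. Thus $N(|T|+\omega)\ge|\operatorname{supp}u|$. ∎

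### 2.2 Cubes of amplified points

To amplify one set in several independent ways, we split a vector into interchangeable parts.

**Lemma 3.** *For every $u\in\mathcal X$ there are $u',u''\in\mathcal X$ such that*

*(i) $u'+u''\le u$ and $Au'=Au''$;*

*(ii) $|\operatorname{supp}u'|\ge(|\operatorname{supp}u|-\omega)/2$;*

*(iii) $u_j\le3u'_j$ for every $j\in\operatorname{supp}u'$.*

*Proof.* Let $O$ be the set of indices $j\le p$ with $u_j$ odd. Choose disjoint sets $U',U''\subseteq O$ with equal column sums and with $|U'\cup U''|$ maximum.

The set $O\setminus(U'\cup U'')$ is dissociated. Otherwise it would contain two disjoint sets, not both empty, with equal column sums, and these could be added to $U'$ and $U''$. So this set has at most $\omega$ elements.

Let $b_j:=\lfloor u_j/2\rfloor$ for $j\le p$, and $b_j:=u_j/2$ for $j>p$. Define
$$
u':=b+\mathbf 1_{U'},\qquad u'':=b+\mathbf 1_{U''}.
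$$
Then (i) holds. Every index of $\operatorname{supp}u$ outside $O\setminus(U'\cup U'')$ lies in $\operatorname{supp}u'\cup\operatorname{supp}u''$. Hence (ii) holds after possibly exchanging $u'$ and $u''$. Finally, (iii) follows from $u_j\le2u_j'+1$ for $j\le p$, and from $u_j=2u_j'$ for $j>p$. ∎

**Proposition 1 (Cube of amplified points).** *Let $h,N$ be positive integers, and let $x\in\mathcal X$ satisfy $|\operatorname{supp}x|\ge4\cdot6^hN\omega$. There are a set $T\subseteq\operatorname{supp}x$ with $|T|\ge2\omega$ and vectors $r^1,\dots,r^h$ such that, for every nonempty $I\subseteq\{1,\dots,h\}$,*
$$
x^I:=x+\sum_{i\in I}r^i\in\mathcal F(x)\qquad\text{and}\qquad x^I\ge Nx_T .
$$

*Proof.* Let $u^0:=x$. For $i=1,\dots,h$, apply Lemma 3 to $u^{i-1}$, and call the two resulting vectors $u^i$ and $\bar u^i$, in this order. By (i),
$$
u^h\le\dots\le u^0,\qquad \sum_{i=1}^h\bar u^i\le x,\qquad A\bar u^i=Au^i .
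$$
By (ii), the quantity $|\operatorname{supp}u^i|+\omega$ decreases by at most a factor of two in each step. Therefore
$$
|\operatorname{supp}u^h|\ge2^{-h}|\operatorname{supp}x|-\omega\ge3\cdot3^hN\omega .
$$
By (iii), $x_j\le3^hu^h_j$ for every $j\in\operatorname{supp}u^h$.

Apply Lemma 2 to $u^h$ with the integer $3^hN$. We obtain $v\in\mathcal F(u^h)$ and $T\subseteq\operatorname{supp}u^h$ with
$$
|T|\ge2\omega,\qquad v\ge3^hNu^h_T\ge Nx_T.
$$
Define $r^i:=(u^i-u^h)+v-\bar u^i$, so that $Ar^i=0$. Then
$$
x^I=\Big(x-\sum_{i\in I}\bar u^i\Big)+\sum_{i\in I}(u^i-u^h)+|I|\,v
$$
is a sum of vectors in $\mathcal X$. Hence $x^I\in\mathcal F(x)$, and $x^I\ge v\ge Nx_T$ when $I\ne\emptyset$. ∎

## 3 Sparse approximate solutions

For a continuous function $g$ and a nonempty compact set $\mathcal V$, let
$$
\operatorname{osc}(g,\mathcal V):=\max_{\mathcal V}g-\min_{\mathcal V}g.
$$

### 3.1 Sparsification within a fiber

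In this subsection, $h:=d-1$ and $\kappa:=4h\,6^h$.

**Lemma 4.** *Let $g$ be a polynomial of degree at most $d$, let $L$ be a positive integer, and let $x\in\mathcal X$ satisfy $|\operatorname{supp}x|\ge\kappa\omega L$. There is $x'\in\mathcal F(x)$ with*
$$
|\operatorname{supp}x'|\le|\operatorname{supp}x|-\omega,\qquad g(x')\le g(x)+\frac{4^h}{L^2}\operatorname{osc}(g,\mathcal F(x)).
$$

*Proof.* Let $R:=\operatorname{osc}(g,\mathcal F(x))$. Apply Proposition 1 with $N:=hL$ to obtain $T$ and the points $x^I$.

**The random move.** Let $\mathcal G$ consist of the points of $\mathcal F(x_T)$ that vanish outside $T$. The point $x_T$ is a convex combination of finitely many extreme points of $\operatorname{conv}\mathcal G$. By Lemma 1, each of them has at most $\omega$ nonzero entries. Let $v$ be a random such point with $\mathbb Ev=x_T$, and put $Z:=v-x_T$.

Every outcome of $x+Z=(x-x_T)+v$ lies in $\mathcal F(x)$. Its support has size at most
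$$
|\operatorname{supp}x|-|T|+\omega\le|\operatorname{supp}x|-\omega.
$$
Define $\varphi(z):=\mathbb E\,g(z+Z)-g(z)$. It suffices to prove that $\varphi(x)\le4^hR/L^2$.

**The cost at an amplified point.** Let $z=x^I$ with $I\neq\emptyset$. Since $z\ge Nx_T$, for $t=0,1,\dots,N$ we have
$$
z+tZ=(z-tx_T)+tv\in\mathcal F(x).
$$
So the polynomial $\psi(t):=\mathbb E\,g(z+tZ)-g(z)$ satisfies $|\psi(t)|\le R$ at these integers.

Since $\mathbb EZ=0$, we can write $\psi(t)=t^2\chi(t)$ with $\deg\chi\le h-1$. In particular, $|\chi(jL)|\le R/L^2$ for $j=1,\dots,h$. Lagrange interpolation at these $h$ nodes gives
$$
\varphi(z)=\chi(1)=\sum_{j=1}^h\chi(jL)\prod_{\substack{1\le i\le h\\ i\ne j}}\frac{i-1/L}{i-j}.
$$
The $j$th product has absolute value at most $\frac{h!/j}{(j-1)!\,(h-j)!}=\binom hj$. Hence $|\varphi(x^I)|\le2^hR/L^2$.

**The cost at $x$.** In the Taylor expansion of $g(z+Z)-g(z)$, the first-order term has mean zero. Thus $\varphi$ is a polynomial in $z$ of degree at most $d-2=h-1$. Its $h$-fold finite difference in the directions $r^1,\dots,r^h$ therefore vanishes, which means that
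$$
\varphi(x)=-\sum_{I\ne\emptyset}(-1)^{|I|}\varphi(x^I).
$$
The sum has fewer than $2^h$ terms, so $\varphi(x)\le4^hR/L^2$. ∎

**Proposition 2 (Sparsification within a fiber).** *Let $g$ be a polynomial of degree at most $d$, let $x\in\mathcal X$, and let $\epsilon\in(0,1]$. There is $x'\in\mathcal F(x)$ with*
$$
|\operatorname{supp}x'|\le\frac{2\kappa^24^h\,\omega}{\epsilon},\qquad g(x')\le g(x)+\epsilon\operatorname{osc}(g,\mathcal F(x)).
$$

*Proof.* Let $L_0:=\lceil\kappa4^h/\epsilon\rceil+1\le2\kappa4^h/\epsilon$. Start from $x$. While the current support size $M$ is at least $\kappa\omega L_0$, apply Lemma 4 with $L:=\lfloor M/(\kappa\omega)\rfloor$. The fiber never changes, and the final support size is less than $\kappa\omega L_0$.

Each step lowers $M$ by at least $\omega$, so each value of $L$ is used at most $\kappa$ times. The total increase of $g$ is therefore at most $\operatorname{osc}(g,\mathcal F(x))$ times
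$$
\kappa4^h\sum_{L\ge L_0}\frac1{L^2}\le\frac{\kappa4^h}{L_0-1}\le\epsilon .\qquad∎
$$

*Proof of Theorem 2(i).* Let $(x^*,y^*)$ be optimal. Every point of $\mathcal F(x^*)\times\{y^*\}$ is feasible, so $g:=f(\cdot,y^*)$ satisfies $\operatorname{osc}(g,\mathcal F(x^*))\le f_{\sup}-f_{\inf}$. Apply Proposition 2 to $g$ and $x^*$. ∎

The order $\omega/\epsilon$ cannot be improved.

**Example 2.** Take $\omega$ blocks of $M\ge1/\epsilon$ variables, all integer or all continuous. Require each block to sum to $M$, and minimize $\sum_jx_j^2$. The mixed rank is $\omega$, and we have $f_{\inf}=\omega M$ and $f_{\sup}=\omega M^2$. So an $\epsilon$-approximate solution has value at most $2\epsilon\omega M^2$.

By the Cauchy–Schwarz inequality, a feasible point with $t$ nonzero entries has value at least $\omega^2M^2/t$. Hence every $\epsilon$-approximate solution has $t\ge\omega/(2\epsilon)$.

### 3.2 An averaging lemma

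We use the classical inequality of A. A. Markov in the following form. If $\psi$ is a univariate polynomial of degree at most $d$, then
$$
|\psi'(t)|\le d^2\operatorname{osc}(\psi,[0,1])\qquad\text{for all }t\in[0,1].\tag{2}
$$
The next lemma combines it with the sampling argument of [8, 19, 22].

**Lemma 5.** *Let $\mathcal V$ be nonempty and compact, let $\mathcal K:=\operatorname{conv}\mathcal V$, and let $g$ be a polynomial of degree at most $d$. Let $N\ge16d^4$ be an integer, let $\mathcal V_N$ be the set of averages of $N$ points of $\mathcal V$, repetitions allowed, and let $R:=\operatorname{osc}(g,\mathcal V_N)$. Then:*

*(i) $\operatorname{osc}(g,\mathcal K)\le2R$;*

*(ii) for every $z\in\mathcal K$ there is $z'\in\mathcal V_N$ with $g(z')\le g(z)+8d^4R/N$.*

*Proof.* Let $R':=\operatorname{osc}(g,\mathcal K)$ and let $\xi,v,z\in\mathcal K$. Applying (2) on the segments from $\xi$ to $v$ and from $\xi$ to $z$ gives
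$$
|\nabla g(\xi)^{\mathsf T}(v-z)|\le2d^2R'.
$$
The polynomial $\xi\mapsto\nabla g(\xi)^{\mathsf T}(v-z)$ thus has oscillation at most $4d^2R'$ on $\mathcal K$. Applying the same bound to it gives
$$
|(v-z)^{\mathsf T}\nabla^2g(\xi)(v-z)|\le8d^4R'.
$$

Fix $z\in\mathcal K$. Let $v^1,\dots,v^N$ be independent random points of $\mathcal V$ with mean $z$, and let
$$
z^i:=\big(v^1+\dots+v^i+(N-i)z\big)/N\in\mathcal K.
$$
The increment $z^i-z^{i-1}=(v^i-z)/N$ has mean zero and is independent of $z^{i-1}$. By Taylor's theorem, $|\mathbb Eg(z^i)-\mathbb Eg(z^{i-1})|\le4d^4R'/N^2$. Summing over $i$, we obtain
$$
|\mathbb Eg(z^N)-g(z)|\le4d^4R'/N.\tag{3}
$$
Since $z^N\in\mathcal V_N$ and $z$ was arbitrary, $R'\le R+8d^4R'/N\le R+R'/2$. This proves (i), and (ii) follows from (i) and (3). ∎

### 3.3 Knapsack constraints

A single knapsack inequality can have arbitrarily large mixed rank. We first create slack at small cost, and then use it to round the coefficients.

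*Proof of Theorem 2(ii).* Let $(x^*,y^*)$ be optimal, let $g:=f(\cdot,y^*)$, and let $R:=f_{\sup}-f_{\inf}$. We ignore the zero rows of $A$. Call $x\in\mathcal X$ *admissible* if $Ax\le Ax^*$; then $(x,y^*)$ is feasible. If $R=0$, the admissible point $x=0$ proves the claim. So assume $R>0$, and set
$$
\lambda:=\frac{\epsilon}{8d^2},\qquad K:=\Big\lceil\frac{8\ln(4m)}{\lambda}\Big\rceil,\qquad N:=\Big\lceil\frac{32d^4}{\epsilon}\Big\rceil .
$$
View the integer part of $x^*$ as a collection of *items*, with $x^*_j$ items of type $j$ for each $j\le p$. An item of type $j$ has weight $a_{ij}$ in row $i$.

**Creating slack.** We mark at most $mK$ items and define a vector $c\ge0$ such that the unmarked items have total weight at most $c_i$ in each row $i$. We then delete some items to obtain a point $x^1$ with
$$
Ax^1+\eta\le Ax^*,\qquad g(x^1)\le f_{\inf}+\epsilon R/2,\qquad\text{where }\eta:=\lambda c/2.\tag{4}
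$$
If there are at most $K$ items, mark all of them, and take $c:=0$ and $x^1:=x^*$.

Otherwise, for each row $i$, mark $K$ items of largest weight in that row, and let $\theta_i$ be the smallest of these $K$ weights. Let $c_i$ be the sum, over all items, of the truncated weights $\min\{a_{ij},\theta_i\}$. Then $c_i\ge K\theta_i$. Truncation does not affect unmarked items, so their total weight is at most $c_i$.

Delete each item independently with probability $\lambda$. If $\theta_i>0$, the Chernoff bound shows that the deleted truncated weight in row $i$ is less than $\eta_i$ with probability at most $e^{-\lambda K/8}\le1/(4m)$. If $\theta_i=0$, then $\eta_i=0$. So the first condition in (4) fails with probability at most $1/4$.

The value of $g$ after deletion is a multilinear polynomial of degree at most $d$ in the deletion indicators. Its mean is therefore a polynomial of degree at most $d$ in the deletion probability. All outcomes are admissible, so this polynomial maps $[0,1]$ into $[f_{\inf},f_{\sup}]$, and it equals $f_{\inf}$ at $0$. By (2), the mean of the nonnegative quantity $g-f_{\inf}$ is at most $d^2\lambda R=\epsilon R/8$. So the second condition in (4) also fails with probability at most $1/4$, and $x^1$ exists.

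Call an unmarked item of type $j$ *small* if $a^j\le\eta/(2mN)$, and *medium* otherwise. Write
$$
x^1=r+u+v,
$$
where $r$ collects the remaining marked items, $u$ the remaining medium items, and $v$ the remaining small items together with the continuous coordinates.

**Medium items.** A medium item has weight greater than $\lambda c_i/(4mN)$ in some row $i$. Hence there are at most $U:=\lceil4m^2N/\lambda\rceil$ medium items.

If $u=0$, put $u':=0$. Otherwise define a matrix $\hat A$, with one integer variable for each $j\in\operatorname{supp}u$, as follows. It has a row of ones and, for each $i$ with $\eta_i>0$, a row with entries
$$
\hat a_{ij}:=\lfloor2Ua_{ij}/\eta_i\rfloor\le4U/\lambda .
$$
This matrix is pointed, and by (1) its mixed rank is $O(m\log(2m/\epsilon))$.

Let $u'$ lie in the fiber of $u$ with respect to $\hat A$. Then $\sum_ju'_j\le U$, so for $\eta_i>0$,
$$
(Au')_i\le\frac{\eta_i}{2U}\big((\hat Au)_i+U\big)\le(Au)_i+\frac{\eta_i}2 .
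$$
Rows with $\eta_i=0$ vanish on $\operatorname{supp}u$. Thus $r+u'+v$ is admissible for every $u'$ in this fiber, and $u'\mapsto g(r+u'+v)$ has oscillation at most $R$ on it. By Proposition 2, we can choose $u'$ with $O((m/\epsilon)\log(2m/\epsilon))$ nonzero entries such that
$$
A(r+u'+v)+\eta/2\le Ax^*,\qquad g(r+u'+v)\le f_{\inf}+3\epsilon R/4.
$$

**Small items and continuous coordinates.** The vertices of the polytope
$$
\{z\ge0: Az=Av,\ \operatorname{supp}z\subseteq\operatorname{supp}v\}
$$
have at most $m$ nonzero entries. Let $\mathcal V$ consist of all vectors obtained from a vertex $z$ by replacing each $z_j$, for $j\le p$, with $N\lfloor z_j/N\rfloor$ or $N\lceil z_j/N\rceil$. Then $v\in\operatorname{conv}\mathcal V$.

Each $z\in\mathcal V$ has at most $m$ nonzero entries, and it satisfies $Az\le Av+\eta/2$ by the definition of small items. Every $z'\in\mathcal V_N$ lies in $\mathcal X$, so $r+u'+z'$ is admissible. By Lemma 5(ii), some $z'\in\mathcal V_N$ satisfies
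$$
g(r+u'+z')\le g(r+u'+v)+\epsilon R/4\le f_{\inf}+\epsilon R.
$$
This point has at most $mK+|\operatorname{supp}u'|+mN=O((m/\epsilon)\log(2m/\epsilon))$ nonzero entries. ∎

## 4 Approximating mixed integer polynomial programming

By Theorem 2, we can enumerate the support of $x$. This leaves problems with few integer and nonconvex variables, which we must solve with an exponent linear in their number.

### 4.1 Auxiliary results

We use three known algorithms.

- A mixed integer linear program with $p$ integer variables can be solved in time $(p+1)^{O(p)}$ times a polynomial in its size [16, 17].
- Given a rational symmetric matrix $H$, a rational nonsingular matrix $C$ with $C^{\mathsf T}HC$ diagonal can be computed in polynomial time [10, Theorem 3].
- Given a convex rational polynomial, a nonempty rational polytope and $\delta>0$, a point of the polytope with value within $\delta$ of the minimum can be found in time polynomial in the input size and in $\log(1/\delta)$ [23, Corollary 1.2].

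**Lemma 6.** *For a convex rational polynomial $g$ of degree at most $d$ on a nonempty rational polytope $\mathcal Q$, an $\epsilon$-approximate minimizer can be found in time polynomial in the input size and in $\log(1/\epsilon)$.*

*Proof.* If $g$ is not constant on $\mathcal Q$, then by Lemma 5(i) it takes different values at two averages of $16d^4$ vertices. These values are rational numbers of polynomial size. Hence $\operatorname{osc}(g,\mathcal Q)$ is either zero or at least $2^{-\tau}$, where $\tau$ is a fixed polynomial in the input size. Apply the third algorithm above with $\delta:=\epsilon2^{-\tau}$. ∎

### 4.2 Few integer and nonconvex variables

The next proposition is a variant of the objective-independent candidate sets of Hildebrand [14]. We claim no novelty for it, and include a proof of the form we need. The idea of fixing a residue class so that averages are integral appears in Dadush, Eisenbrand and Rothvoss [7].

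**Proposition 3 (Candidate sets).** *Let $\mathcal Q\subseteq\mathbb R^t\times\mathbb R^{q}$ be a rational polytope with $t\ge1$, and let $\pi$ be the projection onto $\mathbb R^t$. Let $\mathcal S$ be the set of points of $\mathcal Q$ whose first $p\le t$ coordinates are integers.*

*In time $(2t/\epsilon)^{O(t)}$ times a polynomial in the size of $\mathcal Q$, one can compute a set $X\subseteq\mathbb Z^p\times\mathbb Q^{t-p}$ with the following property. If $\mathcal S\neq\emptyset$, then every polynomial $f$ of degree at most $d$ has an $\epsilon$-approximate minimizer $z$ on $\mathcal S$ with $\pi(z)\in X$.*

*Proof.* Let $N:=\lceil16d^4t/\epsilon\rceil$. Partition $\mathcal S$ into $N^p$ classes according to the residues modulo $N$ of the first $p$ coordinates. Linear optimization over a class is a mixed integer linear program with $p$ integer variables.

**The algorithm.** For each nonempty class $\mathcal V$, find a point $v^0\in\mathcal V$. Suppose that $v^1,\dots,v^{i-1}$ have been chosen, and write $e^j:=\pi(v^j-v^0)$.

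Compute a basis of the linear forms on $\mathbb R^t$ that vanish on $e^1,\dots,e^{i-1}$. For each form $\ell$ in this basis, maximize $|\ell(\pi(v-v^0))|$ over $v\in\mathcal V$. If all these maxima are zero, stop. Otherwise choose a form $\ell$ with positive maximum, let $v^i$ be a maximizer, and put $\ell_i:=\ell/\ell(e^i)$.

The process stops after choosing some number $r\le t$ of linearly independent vectors $e^j$. We have $\ell_i(e^i)=1$, and $\ell_i(e^j)=0$ for $j<i$. Every $z\in\operatorname{conv}\mathcal V$ satisfies
$$
\pi(z-v^0)\in\operatorname{span}(e^1,\dots,e^r),\qquad |\ell_i(\pi(z-v^0))|\le1\quad(i=1,\dots,r).\tag{5}
$$
Add to $X$ all points $\pi(v^0)+\sum_j\alpha_je^j$ such that $\alpha\in\frac1N\mathbb Z^r$ and $|\ell_i(\sum_j\alpha_je^j)|\le1$ for all $i$. Their first $p$ coordinates are integers, because those of each $e^j$ are multiples of $N$.

**Approximation guarantee.** Let $z^*$ minimize $f$ on $\mathcal S$, and let $\mathcal V$ be its class. Since $\mathcal V_N\subseteq\mathcal S$, Lemma 5(i) gives
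$$
\operatorname{osc}(f,\operatorname{conv}\mathcal V)\le2\operatorname{osc}(f,\mathcal S).
$$
Write $\pi(z^*-v^0)=\sum_j\alpha^*_je^j$, and let $\lambda:=t/N$. Choose $\mu_j\in[0,1/t)$ so that $(1-\lambda)\alpha_j^*+\lambda\mu_j\in\frac1N\mathbb Z$. The points
$$
u:=v^0+\sum_j\mu_j(v^j-v^0),\qquad z:=(1-\lambda)z^*+\lambda u
$$
lie in $\operatorname{conv}\mathcal V$. By (5), $\pi(z)\in X$, and hence $z\in\mathcal S$. Applying (2) on the segment from $z^*$ to $u$ gives
$$
f(z)-f(z^*)\le2\lambda d^2\operatorname{osc}(f,\mathcal S)\le\epsilon\operatorname{osc}(f,\mathcal S).
$$

**Running time.** Each class needs $O(t^2)$ mixed integer linear programs. We take each $v^i$ to be a vertex of the polytope obtained by fixing its integer coordinates. Its size is then polynomial in that of $\mathcal Q$, independently of $i$.

Once $\alpha_{i+1},\dots,\alpha_r$ are fixed, the condition on $\ell_i$ confines $\alpha_i$ to an interval of length two. So each of the $N^p$ classes contributes at most $(2N+1)^t$ points, which can be listed by back substitution. ∎

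### 4.3 Proof of Theorem 1

**The algorithm.** In the quadratic case, change the variables $y$ linearly so that the Hessian with respect to $y$ is diagonal. This leaves $A$ unchanged. By Sylvester's law of inertia, exactly $k$ diagonal entries are negative. Let $y^-$ consist of the corresponding variables. In the convex case, let $y^-$ be empty. In both cases, $f$ is convex once $x\ge0$ and $y^-$ are fixed.

Let $t$ be the minimum of $n$ and the relevant support bound of Theorem 2 for accuracy $\epsilon/3$, rounded up. Then $t=O(s)$. For every $T\subseteq\{1,\dots,n\}$ with $|T|=t$, do the following.

1. Set $x_j=0$ for $j\notin T$.
2. Apply Proposition 3, with accuracy $\epsilon/3$, to the projection onto the $t+k$ variables $(x_T,y^-)$.
3. For each candidate, fix these variables. If the remaining polytope is nonempty, apply Lemma 6 to it with accuracy $\epsilon/3$.

Return the best point found. If there is none, report infeasibility.

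**Approximation guarantee.** Every point found is feasible. Suppose that the instance is feasible, and let $R:=f_{\sup}-f_{\inf}$. By Theorem 2, the restriction to some $T$ increases the optimal value by at most $\epsilon R/3$. The oscillation of $f$ on any subset of the feasible region is at most $R$. Hence Steps 2 and 3 each lose at most another $\epsilon R/3$.

**Running time.** If $\omega$ is needed, we compute it as follows. Subsets of dissociated sets are dissociated, so we test sets of increasing size until no set of the current size is dissociated. Together with a rank computation, this takes time $\sigma^{O(\omega)}$, and $\omega\le\min\{n,\omega/\epsilon\}$.

There are at most $n^t$ sets $T$. Since $t+k\le\sigma$, Proposition 3 and Lemma 6 process each of them in time $(\sigma/\epsilon)^{O(t+k)}$. The total is $(\sigma/\epsilon)^{O(s+k)}$. ∎

## 5 Lower bounds

We use Gap-ETH [12, 18] in its bounded-occurrence form, which follows from the usual form by the reduction of [21].

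> **Gap-ETH.** There are constants $\alpha,\gamma\in(0,1]$ and $D\in\mathbb Z_{>0}$ for which no algorithm solves the following problem in time $O(2^{\alpha\nu})$. Given a 3CNF formula with $\nu$ clauses, in which each variable occurs at most $D$ times, decide whether it is satisfiable or every assignment violates at least $\gamma\nu$ clauses.

### 5.1 The objective function

We use a standard grouping of clauses, as in [5]. Let $t,N$ be positive integers with $L:=tN\le\nu$. Split the clauses into $L$ nonempty *groups* of size at most $\beta:=\lceil\nu/L\rceil\le2\nu/L$. Split the groups into $t$ *blocks* of $N$ groups each.

A *selection* for a group picks one of the three literal occurrences in each of its clauses. Introduce a variable $x_{G,S}\ge0$ for each group $G$ and each selection $S$ for $G$. For an occurrence $o$ in a clause of $G$, define
$$
\mu_G:=\sum_Sx_{G,S},\qquad \xi_o:=\sum_{S\ni o}x_{G,S}.
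$$
In each clause of $G$, the three forms $\xi_o$ sum to $\mu_G$. Let $E$ be the set of pairs of occurrences of complementary literals, and define
$$
f(x):=\sum_{\{o,o'\}\in E}\xi_o\xi_{o'}+\beta\sum_G(\mu_G-1)^2,\qquad \tilde f(x):=f(x)+\frac D2\sum_o\xi_o(\xi_o-1).
$$
Each occurrence lies in at most $D$ pairs of $E$, so $\tilde f$ is convex by diagonal dominance. At nonnegative integer points, $\tilde f\ge f\ge0$.

There are at most $L3^{2\nu/L}$ variables. For fixed $L$ and large $\nu$, both polynomials can therefore be written down in time $O(2^{7\nu/L})$. Fix a positive $\epsilon_0\le\gamma/(72(2D+4))$ such that $1/\epsilon_0$ is an integer.

**Lemma 7.** *Let $\mathcal S$ be a set of nonnegative vectors. Suppose that $\mathcal S$ contains every $0/1$ vector with all $\mu_G=1$, and that on $\mathcal S$ the $\mu_G$ in each block sum to at most $N$. If $\epsilon N\le\epsilon_0$, then the value of any $\epsilon$-approximate minimizer of $f$ on $\mathcal S$ decides the gap problem. The same holds for $\tilde f$ if $\mathcal S$ consists of integer points.*

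*Proof.* On $\mathcal S$ we have $\beta\sum_G\mu_G^2\le\beta tN^2\le2\nu N$, and hence $\sum_o\xi_o^2\le2\nu N$. The first term of $f$ and the term added in $\tilde f$ are each at most $\frac D2\sum_o\xi_o^2\le D\nu N$. The second term of $f$ is at most $\beta(\sum_G\mu_G^2+L)\le4\nu N$. So the objective takes values in $[0,(2D+4)\nu N]$.

Suppose that the formula is satisfiable. Selecting a true literal in each clause gives a point of $\mathcal S$ with value zero. Every $\epsilon$-approximate solution then has value at most $\gamma\nu/72$.

Now let $x\ge0$ be arbitrary. The number of clauses in groups with $\mu_G<1/2$ is at most four times the second term of $f$. In every other clause, choose an occurrence with $\xi_o\ge1/6$. The number of complementary pairs among the chosen occurrences is at most $36$ times the first term of $f$.

Discard one occurrence from each such pair, and make the remaining chosen literals true. The resulting assignment violates at most $36f(x)$ clauses. Thus, in the second case of the gap problem, every point of $\mathcal S$ has value at least $\gamma\nu/36$. ∎

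### 5.2 Optimality of the exponent

**Theorem 3 (Lower bounds on the running time).** *Under Gap-ETH there is a constant $c>0$ such that the following hold for quadratic instances with $q=0$ and every fixed $\epsilon\in(0,c]$.*

*(i) For every fixed $t\ge1$, no algorithm finds $\epsilon$-approximate solutions in time $O(\sigma^{ct/\epsilon})$ when $A$ is a $0/1$ matrix with $t$ rows and mixed rank $t$. This holds when all variables are continuous. It also holds when all variables are integer and the objective is convex.*

*(ii) No algorithm finds $\epsilon$-approximate solutions in time $O(\sigma^{c\log\sigma})$ for a convex objective over $\{x\in\mathbb Z^n_+:a^{\mathsf T}x=b\}$, where $a$ and $b$ are positive, integral and written in unary.*

*Proof.* (i) Let $c\le\alpha\epsilon_0/14$ and $N:=\lfloor\epsilon_0/\epsilon\rfloor$. Then $L=tN\ge t\epsilon_0/(2\epsilon)$. For each block, impose the inequality that its $\mu_G$ sum to at most $N$. The columns of this system are the $t$ unit vectors, with repetitions, so its mixed rank is $t$.

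Use $f$ in the continuous case and $\tilde f$ in the integer case. The instance has size $O(2^{7\nu/L})$, and it is built in time $O(2^{\alpha\nu})$ because $7/L\le\alpha$. By Lemma 7, the supposed algorithm would decide the gap problem in additional time
$$
O\big(2^{(7\nu/L)(ct/\epsilon)}\big)\le O\big(2^{14c\nu/\epsilon_0}\big)\le O(2^{\alpha\nu}).
$$

(ii) Let $N:=1$ and $t:=\lceil\sqrt\nu\rceil$. Impose on $(\mu_G)$ the equation of Example 1. At integer points it holds exactly when all $\mu_G=1$, so Lemma 7 applies to $\tilde f$.

Even in unary, the instance has size at most $2^{C\sqrt\nu}$ and can be built within that time, for a constant $C$. The supposed algorithm would take time $O(2^{cC^2\nu})$. This contradicts Gap-ETH when $c\le\alpha/C^2$. ∎

### 5.3 A characterization

Theorem 3 uses particular matrices. We now show that every source of large mixed rank causes hardness.

A *column set* is a pair $(C,C')$ of finite subsets of some $\mathbb Q^m$. Its mixed rank is that of the matrix with integer columns $C$ and continuous columns $C'$. For a family $\mathscr C$ of column sets, let $\mathrm{MIQP}(\mathscr C)$ be the class of problems
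$$
\min\{f(x): Ax=b,\ \mathbf 1^{\mathsf T}x=b_0,\ x\in\mathcal X\}
$$
in which $f$ is quadratic and, for some $(C,C')\in\mathscr C$, the first $p$ columns of $A$ belong to $C$ and the others belong to $C'$. Columns may be repeated.

**Theorem 4 (Characterization by mixed rank).** *Under Gap-ETH, $\mathrm{MIQP}(\mathscr C)$ has a PTAS if and only if the members of $\mathscr C$ have bounded mixed rank.*

*Proof.* Suppose that the mixed ranks are at most $\omega$. Every vector of $C$ is a combination, with coefficients in $\{0,\pm1\}$, of the vectors in a maximal dissociated subset. Hence $|C|\le3^\omega$. A dissociated set contains no two equal columns, so after adding the row of ones the mixed rank is at most $3^\omega+\omega+1$. Theorem 1 gives a PTAS.

Now suppose that the mixed ranks are unbounded, and that $\epsilon_0$-approximate solutions can be found in time $O(\sigma^e)$, with $e\ge1$. Fix an integer $t\ge7e/\alpha$. We claim that some member of $\mathscr C$ contains vectors $a^1,\dots,a^t$, all in $C$ or all in $C'$, for which the system
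$$
\sum_{i=1}^t\mu_ia^i=\sum_{i=1}^ta^i,\qquad\sum_{i=1}^t\mu_i=t\tag{6}
$$
has $(1,\dots,1)$ as its only solution in $\mathbb Z^t_+$ or in $\mathbb R^t_+$, respectively.

If some $C'$ has rank at least $t$, take $t$ linearly independent vectors from it. Otherwise, the sets $C$ contain dissociated subsets of arbitrarily large size $M$. The $t$-element subsets of such a set have $\binom Mt$ distinct sums. For large $M$, the number of $t$-element multisets with a repeated element is
$$
\binom{M+t-1}{t}-\binom Mt<\binom Mt.
$$
So some $t$-element subset shares its sum with no other $t$-element multiset. This proves the claim.

These $t$ vectors do not depend on the formula, so they can be built into the reduction. Use the construction of Section 5.1 with $N:=1$, and impose (6) on the $t$ forms $\mu_G$. Take all variables integer if the vectors lie in $C$, and all continuous otherwise.

This gives an instance of $\mathrm{MIQP}(\mathscr C)$ of size $O(2^{7\nu/t})$, whose feasible points are those with all $\mu_G=1$. By Lemma 7, the gap problem can be decided in time $O(2^{7e\nu/t})\le O(2^{\alpha\nu})$, a contradiction. ∎

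## References

[1] I. Aliev, J. A. De Loera, F. Eisenbrand, T. Oertel, R. Weismantel. The support of integer optimal solutions. *SIAM J. Optim.* 28, 2018.

[2] C. Ari, R. Hildebrand. Bounded integer quadratic programming through parallelepiped covers and discrete convic optimization. arXiv:2609.17889, 2026.

[3] M. Bernasconi, M. Castiglioni, A. Celli, G. Farina. A unifying framework for quasi-polynomial optimization of fixed-degree polynomials. arXiv:2607.25693, 2026.

[4] I. M. Bomze, E. de Klerk. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *J. Global Optim.* 24, 2002.

[5] P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, L. Trevisan. From Gap-ETH to FPT-inapproximability: clique, dominating set, and more. *FOCS*, 2017.

[6] A. K. Chandra, D. S. Hirschberg, C. K. Wong. Approximate algorithms for some generalized knapsack problems. *Theoret. Comput. Sci.* 3, 1976.

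[7] D. Dadush, F. Eisenbrand, T. Rothvoss. From approximate to exact integer programming. arXiv:2211.03859, 2022.

[8] E. de Klerk, M. Laurent, P. A. Parrilo. A PTAS for the minimization of polynomials of fixed degree over the simplex. *Theoret. Comput. Sci.* 361, 2006.

[9] J. A. De Loera, R. Hemmecke, M. Köppe, R. Weismantel. FPTAS for optimizing polynomials over the mixed-integer points of polytopes in fixed dimension. *Math. Program.* 115, 2008.

[10] A. Del Pia. An approximation algorithm for indefinite mixed integer quadratic programming. *Math. Program.* 201, 2023.

[11] A. Del Pia. Rational Jacobi rotations and the complexity of approximating mixed integer quadratic programming. arXiv:2607.29386, 2026.

[12] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

[13] F. Eisenbrand, G. Shmonin. Carathéodory bounds for integer cones. *Oper. Res. Lett.* 34, 2006.

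[14] R. Hildebrand. A short proof of a range-relative FPTAS for polynomial integer optimization over bounded polyhedra. arXiv:2610.29573, 2026.

[15] D. S. Hochbaum. A nonlinear knapsack problem. *Oper. Res. Lett.* 17, 1995.

[16] R. Kannan. Minkowski's convex body theorem and integer programming. *Math. Oper. Res.* 12, 1987.

[17] H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Math. Oper. Res.* 8, 1983.

[18] P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

[19] Yu. Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71, 2003.

[20] C. H. Papadimitriou. On the complexity of integer programming. *J. ACM* 28, 1981.

[21] C. H. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. System Sci.* 43, 1991.

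[22] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[23] L. Slot, D. Steurer, M. Wiedmer. Hesse's redemption: efficient convex polynomial programming. arXiv:2511.03440, 2025.

[24] S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. *Math. Program.* 57, 1992.
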